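# Sharp Denoising Rates for Randomized Block Krylov Tensor Train Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized block Krylov iteration was introduced into tensor train (TT) approximation to cope with noisy data. Its existing error bounds measure the distance to the noisy input, so they do not say how much noise is removed. We determine the worst-case distance to the clean tensor, up to absolute constants, for TT-SVD and its three standard randomized versions. No singular value gap or minimal signal strength is assumed. For a tensor of order $N$ and mode size $I$, with block size $s$, block Krylov iteration matches TT-SVD at depth $\Theta(\log(I/s))$. Subspace power iteration needs depth $\Theta(I^{N/2-1}\log(I/s))$, which is exponential in the order. We prove that the Krylov rate is optimal among all adaptive methods that multiply by the Gram matrix of the first unfolding. We then propose an iteration that works on pieces of the unfolding. At essentially the cost of one power step, it comes within a factor $\sqrt{\log(I/s)}$ of TT-SVD, and this factor is optimal for methods of its kind.

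**Keywords:** tensor train decomposition, randomized algorithm, block Krylov iteration, denoising, lower bound

**MSC Classification:** 68W20, 15A69, 65F55, 62H25

## 1 Introduction

Videos, hyperspectral images and sampled multivariate functions are often modelled as a low-rank tensor plus noise. Low-rank approximation then serves both to compress the data and to clean it. The tensor train format is convenient for this task, because an approximation can be computed by one sweep of matrix SVDs, known as TT-SVD [1].

Several randomized methods reduce the cost of the sweep. Huber et al. [2] replaced each SVD by a Gaussian sketch (TT-rSVD). Yu et al. [3] added subspace power iteration (TT-rSI) and the block Krylov iteration of Musco and Musco [4] (TT-rBKI), following related work on the Tucker format [5]. In their experiments, TT-rSI and TT-rBKI behave alike on clean data, and TT-rBKI pulls ahead as the noise increases.

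The available theory does not explain this observation. The matrix bounds in [4, 6, 7] and the TT bounds in [2, 3, 8, 9] control the distance between the output and the *noisy input*. When noise carries most of the energy, even the zero tensor is quasi-optimal in that sense.

The distance to the *clean* tensor has been studied mainly for exact SVDs. Unfolding methods are known to work once the squared singular values of the signal exceed a constant multiple of $I^{N/2}$ [10–12], and Zhou et al. [13] analyse TT-SVD and an iterative refinement under lower bounds on the signal strength. For signal-plus-noise matrices, Zhang and Tang [14] study the randomized SVD with power iterations.

In this paper we ask how much noise each sweep leaves behind, in the worst case over all signals of TT rank $r$. Table 1 gives the answer.

**Table 1.** Worst-case squared error for unit noise variance, with $\kappa=I/s$, under assumption (1) below. Every error is sharp up to absolute constants. The first four rows hold in expectation and the last in probability. The input has expected squared error $I^N$.

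| Method | Squared error | Arithmetic cost |
|---|---|---|
| TT-SVD | $rI^{N/2}$ | $O(I^{N+1})$ |
| TT-rSVD | $rI^N/s$ | $O(sI^N)$ |
| TT-rSI, depth $q\ge1$ | $rI^{N/2}+rI^{N-1}(\kappa^{1/(2q+1)}-1)$ | $O(qsI^N)$ |
| TT-rBKI, depth $q\ge2$ | $rI^{N/2}\kappa^{1/(2q-2)}$ | $O(qsI^N)$ |
| TT-rZI (proposed) | $rI^{N/2}\sqrt{\log\kappa}$ | $O((s+\log\log\kappa)I^N)$ |

The usual worst-case bounds give Krylov iteration a quadratic advantage over power iteration. On noisy tensors, the ratio of the required depths is $I^{N/2-1}$. In particular, for $N\ge4$, TT-rSI cannot reach the accuracy of TT-SVD at a lower order of cost. At any fixed depth, TT-rBKI still loses a power of $\kappa$. We show that no adaptive choice of blocks avoids this loss, but that splitting the unfolding does.

Several ingredients come from earlier work. The upper bounds combine the structural estimate of Halko et al. [6] with the classical shift invariance of Krylov spaces (see [15]). The adaptive lower bound follows the overlap-growth strategy of Simchowitz et al. [16], implemented with Gaussian conditioning as in [17]. Using fresh data in each iteration is standard in streaming PCA for independent, identically distributed samples [18, 19], and Feldman et al. [20] used it for very wide planted matrices. Discarding a diagonal part of a Gram matrix to remove bias appears in [21]. To our knowledge, the rates for the randomized sweeps, the proposed method with its guarantee for arbitrary signals, and the matching lower bounds are new. The first row of Table 1 is a gap-free form of the known unfolding threshold.

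Section 2 fixes the model and recalls the algorithms. Section 3 bounds their errors. Section 4 presents and analyses the new method. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminary

### 2.1 Notations and noise model

**Table 2.** Main notations.

| Symbol | Meaning |
|---|---|
| $\mathcal X_{\langle n\rangle}$ | the $I^n\times I^{N-n}$ unfolding of $\mathcal X$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | spectral (or Euclidean) norm and Frobenius norm |
| $\mathrm{Id}$, $P_{\mathcal S}$ | identity and orthogonal projector onto $\mathcal S$ |
| $r$, $p$, $s=r+p$ | target rank, oversampling and block size |
| $J$, $\kappa$ | $I^{N-1}$ and $I/s$ |
| $\lesssim$, $\gtrsim$ | inequalities up to an absolute constant |

A *Gaussian* array has independent $N(0,1)$ entries. We observe
$$\mathcal A=\mathcal X+\mathcal Z\in\mathbb R^{I\times\cdots\times I},$$
where $\mathcal Z$ is Gaussian and $\mathcal X$ is an arbitrary tensor of order $N$ whose TT ranks are at most $r$. None of the algorithms uses the noise level, so for another noise variance all squared errors are simply multiplied by that variance.

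Throughout,
$$N\ge3,\qquad r^2\le I,\qquad p\ge r+2,\qquad \kappa\ge C_0,\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. Note that $p-1\ge s/2$. The letters $c,C$ denote positive absolute constants. In particular, they do not depend on $N$. Arithmetic is exact.

### 2.2 TT-SVD and its randomized versions

All the methods have the following form.

**Algorithm 1. TT sweep**

*Input:* $\mathcal A$ and $r$. Put $r_0=1$ and $r_1=\dots=r_{N-1}=r$.

1. For $n=1,\dots,N-1$:
   - Reshape the current tensor into $A_n\in\mathbb R^{r_{n-1}I\times I^{N-n}}$.
   - Choose a subspace $\mathcal S\subset\mathbb R^{r_{n-1}I}$.
   - Let $Q_n$ contain $r$ leading left singular vectors of $P_{\mathcal S}A_n$.
   - Store $Q_n$ as the $n$-th core and continue with $Q_n^\top A_n$.
2. Store the remaining matrix as the last core, and return the resulting tensor $\hat{\mathcal A}$.

Write $M=A_nA_n^\top$, and let $\Omega$ be a fresh Gaussian matrix with $s$ columns. The methods differ in the choice of $\mathcal S$:

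- TT-SVD takes the whole space.
- TT-rSI takes $\operatorname{range}(M^qA_n\Omega)$. TT-rSVD is the case $q=0$.
- TT-rBKI takes $\operatorname{range}[MA_n\Omega,\dots,M^qA_n\Omega]$, which is the range of the sketch $Y$ in [3, Algorithm 3].

**Remark 1.** Algorithm 1 uses the standard Rayleigh–Ritz truncation, which maximizes $\operatorname{tr}(Q_n^\top MQ_n)$ within $\mathcal S$. The pseudocode in [3] instead keeps the first $r$ columns of a QR factor. Read literally, with unpivoted QR, this retains only the span of the first $r$ columns of $MA_n\Omega$, whatever $p$ and $q$ are. Remark 2 treats that reading.

### 2.3 Probabilistic tools

We use four standard facts; see [22–24] for the first three.

**(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of a Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$.

**(F2)** For a set $\mathcal T$ of unit vectors in $\mathbb R^a$, let $\omega(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle$ with $g$ Gaussian. By Gordon's inequality and Gaussian concentration, a Gaussian $a\times b$ matrix $G$ satisfies
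$$\mathbb E\sup_{y\in\mathcal T}\big(\|G^\top y\|-\sqrt b\big)^2\lesssim\omega(\mathcal T)^2+1 .$$

**(F3)** Let $L\ge2$. If $\mathcal T$ is covered by $(L/\varepsilon)^d$ balls of radius $\varepsilon$ for every $\varepsilon\le1$, then Dudley's inequality gives $\omega(\mathcal T)^2\lesssim d\log L$.

**(F4)** For probability laws $\mathbb P,\mathbb P_0$ and $f\ge0$, the Donsker–Varadhan inequality states that $\mathbb E f\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log\mathbb E_0e^f$.

We also need an estimate for noncentral Wishart matrices.

**Lemma 1.** *Let $H=H_0+G\in\mathbb R^{r\times(r+p)}$, with $H_0$ fixed, $G$ Gaussian and $p\ge r+2$. Then*
$$\mathbb E(HH^\top)^{-1}\preceq\frac{\mathrm{Id}}{p-1}.$$
*If $H_0$ has full row rank, then also $\mathbb E(HH^\top)^{-1}\preceq2(H_0H_0^\top)^{-1}$.*

*Proof.* By rotation invariance, assume $H_0=[\operatorname{diag}(a_1,\dots,a_r),0]$. Changing the signs of row $i$ and column $i$ preserves the law of $H$. The expectation is therefore diagonal, and it suffices to bound its diagonal entries.

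The $i$-th diagonal entry of $(HH^\top)^{-1}$ is $\|Ph_i\|^{-2}$, where $h_i$ is row $i$ and $P$ projects onto the orthogonal complement of the other rows. Given $P$, the variable $\|Ph_i\|^2$ is noncentral chi-squared, with $p+1$ degrees of freedom and noncentrality $\mu=a_i^2\|Pe_i\|^2$. Let $\xi$ be Poisson with mean $\mu/2$. The Poisson mixture representation gives
$$\mathbb E\big[\|Ph_i\|^{-2}\mid P\big]=\mathbb E\frac1{p-1+2\xi}\le\min\Big\{\frac1{p-1},\frac1\mu\Big\},$$
where we used $p-1\ge2$ and $\mathbb E(1+\xi)^{-1}\le2/\mu$. This proves the first claim.

Now split the other rows into their $i$-th column $g$, which is Gaussian, and the independent remainder $H'$. The Sherman–Morrison formula gives
$$\|Pe_i\|^{-2}=1+g^\top(H'H'^\top)^{-1}g.$$
By the first claim applied to $H'$, the mean of this quantity is at most $1+(r-1)/(p-1)\le2$. ∎

## 3 Denoising Error of the Existing Methods

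On a wide unfolding, white noise adds a large multiple of the identity to the Gram matrix, together with a much smaller fluctuation. A Krylov space is unaffected by the multiple of the identity, while a power iteration must overcome it. The next three lemmas quantify this along the whole sweep.

**Lemma 2.** *Let $A=X+Z\in\mathbb R^{a\times b}$ with $a>r$. Suppose $X=XVV^\top$, where $V$ has $r$ orthonormal columns. Let $\lambda_1\ge\dots\ge\lambda_a$ be the eigenvalues of $M=AA^\top$, and let*
$$w\ge\|ZZ^\top-b\,\mathrm{Id}\|+\|ZV\|^2 .$$
*Then*
$$\lambda_a\ge b-w,\qquad\lambda_{r+1}\le b+w,\qquad\lambda_1\le b+2w+2\|X\|^2.\tag{2}$$
*For an orthogonal projector $\Pi$ of rank $r$, put $\Delta(\Pi)=\sum_{i\le r}\lambda_i-\operatorname{tr}(\Pi M)$. Then*
$$\|(\mathrm{Id}-\Pi)X\|_F^2\le2\Delta(\Pi)+4rw.\tag{3}$$

*Proof.* We have $M=(AV)(AV)^\top+ZZ^\top-(ZV)(ZV)^\top$. The first term is positive semidefinite, has rank at most $r$, and has norm at most $2\|X\|^2+2\|ZV\|^2$. Weyl's inequalities give (2).

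Let $\ell$ be the left side of (3), and let $\Pi_0$ be an orthogonal projector of rank $r$ with $\Pi_0X=X$. Since $\operatorname{tr}(\Pi_0-\Pi)=0$,
$$
\begin{aligned}
\Delta(\Pi)&\ge\operatorname{tr}((\Pi_0-\Pi)M)\\
&=\ell+2\langle(\mathrm{Id}-\Pi)X,Z\rangle+\operatorname{tr}\big((\Pi_0-\Pi)(ZZ^\top-b\,\mathrm{Id})\big)\\
&\ge\ell-2\sqrt{r\ell}\,\|ZV\|-2r\|ZZ^\top-b\,\mathrm{Id}\|\\
&\ge\ell/2-2rw. \qquad\blacksquare
\end{aligned}
$$

**Lemma 3.** *In the setting of Lemma 2, let $w>0$ and $K\ge\max\{e,\operatorname{rank}(A)/(p-1)\}$. Let $\Pi=QQ^\top$ come from one step of Algorithm 1. Then*
$$
\mathbb E_\Omega\,\Delta(\Pi)\le
\begin{cases}
3rwK^{1/(2q-2)}&\text{for TT-rBKI with }q\ge2,\\
2rw+3r(b+w)(K^{1/(2q+1)}-1)&\text{for TT-rSI with }q\ge0.
\end{cases}
$$

*Proof.* If $\operatorname{rank}(A)\le r$, then $\Delta(\Pi)=0$ almost surely. Otherwise, suppose that $\mathcal S$ contains the range of $f(M)A\Omega$ for a polynomial $f$ that is positive on the nonzero eigenvalues. Put $\varphi_i=\sqrt{\lambda_i}f(\lambda_i)$.

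In an eigenbasis of $M$, the matrix $f(M)A\Omega$ is distributed as $\operatorname{diag}(\varphi_i)G$ with $G$ Gaussian. Split both factors after index $r$. As in [6], $\mathcal S$ contains the range of
$$\begin{bmatrix}\mathrm{Id}\\F\end{bmatrix},\qquad F=\Phi_2G_2G_1^\dagger\Phi_1^{-1}.$$
Let $\Pi'$ be the projector onto this range. The Rayleigh–Ritz property and $M\succeq\lambda_a\mathrm{Id}$ give
$$\Delta(\Pi)\le\Delta(\Pi')\le\sum_{i\le r}(\lambda_i-\lambda_a)(1-\Pi'_{ii}).$$
The number $1-\Pi'_{ii}$ is the squared distance from $e_i$ to the range, so it is at most $\min\{1,\|Fe_i\|^2\}$. Lemma 1 with $H_0=0$ yields
$$\mathbb E_\Omega\,\Delta(\Pi)\le\sum_{i\le r}(\lambda_i-\lambda_a)\min\Big\{1,\frac{\sum_{j>r}\varphi_j^2}{(p-1)\varphi_i^2}\Big\}.\tag{4}$$

*TT-rBKI.* Put $d=q-1$ and $z=b-2w$, and take $f(x)=x(x-z)^d$. By (2), $\lambda_j-z>0$ for all $j$, and $\lambda_j-z\le3w$ for $j>r$. The $i$-th term of (4) is therefore at most
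$$(\lambda_i-z)\min\Big\{1,K\Big(\frac{3w}{\lambda_i-z}\Big)^{2d}\Big\}\le3wK^{1/(2d)},$$
because $\min\{1,y\}\le y^{1/(2d)}$.

*TT-rSI.* Take $f(x)=x^q$ and put $k=2q+1$. Write $\lambda_i=(b+w)(1+t)$. The $i$-th term of (4) is at most $2w$ if $t\le0$. Otherwise it is at most
$$2w+(b+w)\,t\min\{1,K(1+t)^{-k}\}.$$
Let $t_0=K^{1/k}-1$, so that $t_0\ge1/k$. If $t\le t_0$, the claim follows. If $t>t_0$, put $y=(1+t)/(1+t_0)$. Since $y^k\ge k(y-1)$,
$$tK(1+t)^{-k}=\big(t_0+(1+t_0)(y-1)\big)y^{-k}\le t_0+\frac{1+t_0}k\le3t_0. \qquad\blacksquare$$

After the first step, the working noise is no longer Gaussian, because the earlier cores depend on it. We handle this with a bound that is uniform over all choices of cores.

Write $A_n=X_n+Z_n$, where $X_n$ and $Z_n$ are obtained by applying the first $n-1$ cores to $\mathcal X$ and $\mathcal Z$. Fix $V_n$ with $r$ orthonormal columns whose span contains the rows of $\mathcal X_{\langle n\rangle}$. Then $X_n=X_nV_nV_n^\top$. Put $\mu_1=\mu_{N-1}=1$ and $\mu_n=\sqrt r$ otherwise, so that $\operatorname{rank}(A_n)\le\mu_n^2I$.

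**Lemma 4.** *There are almost surely positive random variables $W_n$, depending only on $\mathcal Z$ and $V_n$, such that every sweep satisfies*
$$\|Z_nZ_n^\top-I^{N-n}\mathrm{Id}\|+\|Z_nV_n\|^2\le W_n,\qquad\sum_{n<N}\mu_n\mathbb EW_n\lesssim I^{N/2}.\tag{5}$$
*Moreover, there is a function $W_*$ of $\mathcal Z$ with $\mathbb EW_*\lesssim rI^{N/2}$ such that*
$$\|\hat{\mathcal A}-\mathcal X\|_F^2\le\sum_{n<N}\|(\mathrm{Id}-Q_nQ_n^\top)X_n\|_F^2+W_*.\tag{6}$$

*Proof.* Let $\mathcal T_n$ be the set of unit tensors of order $n$ and mode size $I$ with TT ranks at most $r$. Each has a representation whose left-unfolded cores have spectral norm at most one. Changing one such core changes the tensor by at most the spectral norm of the change.

Hence $\mathcal T_n$ is covered by $(3n/\varepsilon)^{d_n}$ balls of radius $\varepsilon$, where $d_n$ counts the core entries. Here $d_1=I$, $d_2=2rI$ and $d_n\le nr^2I$. By (F3), $\omega(\mathcal T_n)^2\lesssim h_n$, where
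$$h_1=I,\qquad h_2=rI,\qquad h_n=n^2r^2I\quad(n\ge3).$$

For a unit vector $x$, we have $Z_n^\top x=\mathcal Z_{\langle n\rangle}^\top y$ for some $y\in\mathcal T_n$. We may therefore take
$$W_n=\sup_{y\in\mathcal T_n}\Big|\|\mathcal Z_{\langle n\rangle}^\top y\|^2-I^{N-n}\Big|+\sup_{y\in\mathcal T_n}\|V_n^\top\mathcal Z_{\langle n\rangle}^\top y\|^2 .$$
By (F2), $\mathbb EW_n\lesssim\sqrt{I^{N-n}h_n}+h_n$.

We now use $r\le\sqrt I$. The quantity $\mu_n\sqrt{I^{N-n}h_n}$ is at most $I^{N/2}$ for $n\le2$. For $n\ge3$ it is at most $nI^{5/4-n/2}I^{N/2}$, and these bounds sum to $O(I^{N/2})$. The sum $\sum_{n<N}\mu_nh_n$ is $O(I^{3/2})$ for $N=3$, is $O(I^2)$ for $N=4$, and is at most $N^3I^{9/4}\lesssim I^{N/2}$ for $N\ge5$. This proves (5).

The output is $\mathcal P\mathcal A$, where $\mathcal P$ is the orthogonal projector defined by $Q_1,\dots,Q_{N-1}$. Thus
$$\|\hat{\mathcal A}-\mathcal X\|_F^2=\big(\|\mathcal X\|_F^2-\|\mathcal P\mathcal X\|_F^2\big)+\|\mathcal P\mathcal Z\|_F^2 .$$
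The first term telescopes into the sum in (6). Since $\mathcal P\mathcal Z$ has TT ranks at most $r$, the second is at most $W_*=\sup_{y\in\mathcal T_N}\langle\mathcal Z,y\rangle^2$. By (F2), $\mathbb EW_*\lesssim N^2r^2I\lesssim rI^{N/2}$. ∎

**Theorem 1 (Upper bounds).** *Under (1), every $\mathcal X$ with TT ranks at most $r$ satisfies*
$$
\mathbb E\|\hat{\mathcal A}-\mathcal X\|_F^2\lesssim
\begin{cases}
rI^{N/2}&\text{for TT-SVD},\\
rI^{N/2}\kappa^{1/(2q-2)}&\text{for TT-rBKI with }q\ge2,\\
rI^{N/2}+rI^{N-1}(\kappa^{1/(2q+1)}-1)&\text{for TT-rSI with }q\ge0.
\end{cases}
$$

*Proof.* At step $n$, condition on $\mathcal Z$ and the earlier sketches. Apply Lemmas 2 and 3 with $w=W_n$ and $K=2\mu_n^2\kappa$, and insert the result into (6).

For TT-SVD we have $\Delta=0$, so step $n$ contributes at most $4rW_n$. For TT-rBKI it contributes at most $Cr\mu_nW_n\kappa^{1/(2q-2)}$ in conditional expectation. Both claims follow from (5).

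For TT-rSI, put $k=2q+1$ and $t_*=\kappa^{1/k}-1\ge1/k$. For every $L\ge1$,
$$(L\kappa)^{1/k}-1=L^{1/k}t_*+L^{1/k}-1\le Lt_*+\frac{L-1}k\le2Lt_*.$$
Step $n$ therefore contributes at most $CrW_n+Cr\mu_n^2(I^{N-n}+W_n)t_*$. Finally,
$$\sum_{n<N}\mu_n^2(I^{N-n}+\mathbb EW_n)\lesssim I^{N-1}+rI^{N-2}+\sqrt r\,I^{N/2}\lesssim I^{N-1}. \qquad\blacksquare$$

## 4 Proposed Zigzag Iteration for TT Approximation

From now on, $A=X+Z\in\mathbb R^{I\times J}$ denotes the first unfolding. The first step dominates the cost of the sweep, and TT-rBKI reads all of $A$ in each iteration. We propose to divide the columns into about $\log\kappa$ slabs and to use a different slab in each iteration. We also divide the row coordinates into two random halves and move back and forth between them. This removes the multiple of the identity without knowledge of the noise level.

### 4.1 The algorithm

**Definition 1 (Random slabs).** Let $m$ be a power of two and $J'=\lfloor J/m\rfloor$. Permute the columns of $A$ uniformly at random and give them independent random signs. Form $J'$ groups of $m$ columns, ignoring any left over, and apply the orthogonal $m\times m$ Walsh–Hadamard transform to each group. The $j$-th *slab* consists of the $j$-th column of every group.

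We write the $j$-th slab as $AO_j$, so that $[O_1,\dots,O_m]$ has orthonormal columns, and we put $M_j=AO_jO_j^\top A^\top$. For $m=1$, this is $AA^\top$.

**Algorithm 2. Randomized TT approximation with zigzag iteration (TT-rZI)**

*Input:* $\mathcal A$, $r$ and $p$.

1. Let $m$ be the least power of two with $m\ge2+\log_4\kappa$, and form $m$ random slabs.
2. Draw a Haar orthogonal $I\times I$ matrix $[B_0,B_1]$, with blocks of $\lfloor I/2\rfloor$ and $\lceil I/2\rceil$ columns. Read the index of $B_j$ modulo 2.
3. Set $Y_0=B_0\Omega$, where $\Omega$ is Gaussian with $s$ columns.
4. For $j=1,\dots,m$, let $Y_j$ be an orthonormal basis for the range of $B_jB_j^\top M_jY_{j-1}$.
5. Perform the first step of Algorithm 1 with $\mathcal S=\operatorname{range}[Y_{m-1},Y_m]$.
6. Perform the remaining steps by TT-rBKI with $q=1+\lceil\log\kappa\rceil$.

Step 1 costs $O(I^N\log m)$, and Step 2 costs $O(I^3)$. Step 4 visits each slab once, applying $M_j$ in factored form, so the whole loop costs $O(sI^N)$. Step 5 has the same cost. Step 6 acts on a tensor that is smaller by the factor $r/I$, and $r\log\kappa\le I$. The total is $O((s+\log\log\kappa)I^N)$.

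### 4.2 Error bound

We first check that both splittings share the signal evenly.

**Lemma 5.** *Let $U\in\mathbb R^{I\times r}$ and $V\in\mathbb R^{J\times r}$ be fixed, with orthonormal columns. Let $(L,\nu)$ be either $(O_j^\top V,1/m)$ or $(B_j^\top U,1/2)$. Let $a$ be the number of rows of $L$, and put $E=L^\top L/\nu-\mathrm{Id}$. Then*
$$a\,\mathbb E\|Ee_i\|^2\le3r\qquad(1\le i\le r).$$
*The bound $\|E\|\le1/2$ holds for all slabs with probability at least $1-12m^2/I$. It holds for both row halves with probability at least $1-Ce^{-cI}$.*

*Proof.* Let $v_k^\top$ be the rows of $V$. For a fixed slab,
$$E=-\sum_{k\text{ unused}}v_kv_k^\top+\sum_{\substack{k\ne l\\\text{same group}}}\xi_k\xi_lv_kv_l^\top,$$
where the $\xi_k$ are independent signs. A given column is unused with probability at most $m/J$, and a given pair shares a group with probability at most $m/J$.

The matrix $\sum_{k\text{ unused}}v_kv_k^\top$ lies between $0$ and $\mathrm{Id}$, so it contributes at most $m/J$ to $\mathbb E\|Ee_i\|^2$. The second sum contributes at most $2(m/J)\sum_{k,l}\|v_k\|^2v_{l,i}^2=2rm/J$. The cross term has mean zero. Thus $\mathbb E\|Ee_i\|^2\le3rm/J$. Markov's inequality for $\|E\|_F^2$ and a union bound give failure probability at most $12r^2m^2/J\le12m^2/I$.

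For a row half, $E=U^\top DU$, where $D=2B_jB_j^\top-\mathrm{Id}$ is orthogonal and $|\operatorname{tr}D|\le1$. For orthonormal $u,u'$, rotation invariance gives
$$\mathbb E(u^\top Du')^2\le\frac1{I-1},\qquad\mathbb E(u^\top Du)^2=\frac{2I+(\operatorname{tr}D)^2}{I(I+2)}\le\frac2I .$$
Hence $a\,\mathbb E\|Ee_i\|^2\le r+1$. Finally, $[B_0,B_1]^\top U$ is distributed as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. Applying (F1) to $G$ and its two halves gives the last claim. ∎

**Theorem 2 (Error bound of TT-rZI).** *Under (1), for every $\mathcal X$ with TT ranks at most $r$, there is an event $\mathcal G$ of probability at least $1-C(\log\kappa)^2/I$ such that*
$$\mathbb E\big[\|\hat{\mathcal A}-\mathcal X\|_F^2\,\mathbf 1_{\mathcal G}\big]\lesssim rI^{N/2}\sqrt{\log\kappa}.$$

*Proof.* Let $X=U\Sigma V^\top$ be a compact SVD, with singular values $\sigma_i>0$ and left singular vectors $u_i$. We write the proof for rank $r$; a smaller rank only improves the estimates. Let $\mathcal G$ be the event that $\|E\|\le1/2$ in Lemma 5 for all slabs and both halves.

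*Step 1: a chain with independent noise.* Put
$$L_{2j}=B_j^\top U,\quad\nu_{2j}=\tfrac12,\qquad L_{2j-1}=O_j^\top V,\quad\nu_{2j-1}=\tfrac1m .$$
Let $a_t$ be the number of rows of $L_t$. The loop applies in turn the matrices
$$T_{2j-1}=(B_{j-1}^\top AO_j)^\top,\qquad T_{2j}=B_j^\top AO_j .$$
These use disjoint blocks of $[B_0,B_1]^\top A[O_1,\dots,O_m]$. Given the splittings, we therefore have
$$T_t=L_t\Sigma L_{t-1}^\top+G_t$$
with independent Gaussian matrices $G_t$. Put $\mathcal R_0=\operatorname{range}(\Omega)$ and $\mathcal R_t=T_t\mathcal R_{t-1}$. These spaces have dimension $s$ almost surely, and $\operatorname{range}(Y_j)=B_j\mathcal R_{2j}$.

Fix $i\le r$ and define
$$g_t=\min\{\|y\|^2:y\in\mathcal R_t,\ L_t^\top y=e_i\}=e_i^\top(L_t^\top P_{\mathcal R_t}L_t)^{-1}e_i .$$
On $\mathcal G$ this is almost surely finite. Put $\gamma_t=\nu_t\mathbb E[g_t\mathbf 1_{\mathcal G}]$.

*Step 2: one multiplication.* Condition on splittings in $\mathcal G$ and on $\mathcal R_{t-1}$, and write $\mathbb E_t$ for the conditional expectation. Let $R$ be an orthonormal basis of $\mathcal R_{t-1}$. Put $D=L_t^\top L_t$ and $\hat L=L_tD^{-1/2}$. The matrix $H=\hat L^\top T_tR$ is a Gaussian matrix plus
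$$H_0=D^{1/2}\Sigma L_{t-1}^\top R.$$
For $x_0=D^{1/2}e_i$, direct substitution gives
$$x_0^\top(H_0H_0^\top)^{-1}x_0=g_{t-1}/\sigma_i^2.\tag{7}$$

For $x\in\mathbb R^r$, the vector $y(x)=T_tRH^\dagger x$ lies in $\mathcal R_t$. Its component in $\operatorname{range}(\hat L)$ is $\hat Lx$. Its orthogonal component is $(\mathrm{Id}-\hat L\hat L^\top)G_tRH^\dagger x$, and $(\mathrm{Id}-\hat L\hat L^\top)G_tR$ is independent of $H$. Hence
$$\mathbb E_t\|y(x)-\hat Lx\|^2\le a_t\,x^\top\mathbb E_t(HH^\top)^{-1}x.\tag{8}$$
Taking $x=x_0$ and using (7) and Lemma 1, we obtain
$$\sigma_i^2\,\mathbb E_t\operatorname{dist}^2(L_te_i,\mathcal R_t)\le2a_tg_{t-1}.\tag{9}$$

Next take $x=D^{-1/2}e_i$, for which $L_t^\top y(x)=e_i$. With $E=D/\nu_t-\mathrm{Id}$, we have
$$x=x_0/\nu_t-D^{-1/2}Ee_i,\qquad\|D^{-1}\|\le2/\nu_t .$$
The quadratic form in (8) is at most twice the sum of its values on these two summands. Apply the second bound of Lemma 1 to $x_0/\nu_t$ and the first bound to $D^{-1/2}Ee_i$. This gives
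$$\mathbb E_tg_t\le\frac2{\nu_t}+\frac{4a_tg_{t-1}}{\nu_t^2\sigma_i^2}+\frac{4a_t\|Ee_i\|^2}{\nu_t(p-1)}.$$
Multiply by $\nu_t\mathbf 1_{\mathcal G}$ and take expectations. Lemma 5 and $\nu_t\nu_{t-1}=1/(2m)$ yield
$$\gamma_t\le14+\frac{8ma_t}{\sigma_i^2}\gamma_{t-1}.\tag{10}$$
The other singular values do not appear in (10), which is why no gap is needed. For $t=0$, the same construction with $H_0=0$ gives $\gamma_0\le2(1+I/(p-1))\le6\kappa$.

*Step 3: solving the recursion.* Put $\tau=16\sqrt{mIJ}$ and suppose $\sigma_i^2\ge\tau$. We have $ma_{2j-1}\le J$, $a_{2j}\le I$ and $mI\le J$. Two applications of (10) give
$$\gamma_{2j}\le21+\tfrac14\gamma_{2j-2},\qquad\text{so}\qquad\gamma_{2j}\le28+6\kappa4^{-j}.$$
By the choice of $m$, we have $\gamma_{2j}\le34$ for $j\ge m-2$. For $j\in\{m-1,m\}$, (9) and (10) then imply
$$\sigma_i^2\,\mathbb E\big[\operatorname{dist}^2(B_j^\top u_i,\mathcal R_{2j})\mathbf 1_{\mathcal G}\big]\le2mI\gamma_{2j-1}\le2mI\Big(14+\frac{272J}\tau\Big)\lesssim\tau .$$
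The two squared distances add up to $\operatorname{dist}^2(u_i,\mathcal S)$. If instead $\sigma_i^2<\tau$, then $\sigma_i^2\operatorname{dist}^2(u_i,\mathcal S)\le\tau$ trivially. Summing over $i$,
$$\mathbb E\big[\|(\mathrm{Id}-P_{\mathcal S})X\|_F^2\mathbf 1_{\mathcal G}\big]\lesssim r\sqrt m\,I^{N/2}.$$

*Step 4: the rest of the sweep.* Let $S$ be an orthonormal basis of $\mathcal S$. Apply (3) to $S^\top A$, with $w=W_1$ and $\Delta=0$. This shows that truncation to rank $r$ adds at most $4rW_1$ to the squared error. The later steps contribute $O(rI^{N/2})$ in expectation by the proof of Theorem 1, since $\kappa^{1/(2q-2)}\le\sqrt e$. The theorem now follows from (6) and Lemma 5. ∎

## 5 Lower Bounds

In this section, let $V=[e_1,\dots,e_r]\otimes e_1\otimes\cdots\otimes e_1\in\mathbb R^{J\times r}$. Every matrix $X=HV^\top$ is the first unfolding of a tensor with TT ranks at most $r$. Whatever happens after the first step of a sweep,
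$$\|\hat{\mathcal A}-\mathcal X\|_F^2\ge\|(\mathrm{Id}-Q_1Q_1^\top)X\|_F^2 .$$
We may draw $H$ at random. A lower bound that holds with probability at least $1/2$ for a random $H$ also holds, by averaging, for some fixed $H$.

### 5.1 Adaptive methods

A *slab product* is the computation of $M_jY$ for some $j\le m$ and $Y\in\mathbb R^{I\times s}$. Both $j$ and $Y$ may depend on the matrices $O_1,\dots,O_m$, on earlier answers and on independent randomness. Computation between products is unrestricted. A sequence of $T$ slab products costs as much as $T/m$ power steps.

**Theorem 3.** *Assume (1). Let $m$ be a power of two with $m^4\le I$, let $T\ge1$, and suppose that*
$$\theta_*^2:=\frac m{41}\Big[\Big(\frac\kappa{300T}\Big)^{1/T}-1\Big]\ge1 .$$
*For every sweep that computes $Q_1$ from at most $T$ slab products, there is a tensor $\mathcal X$ with TT ranks at most $r$ such that*
$$\|\hat{\mathcal A}-\mathcal X\|_F^2\ge\tfrac12\,rI^{N/2}\theta_*$$
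*with probability at least $1/2$.*

*Proof.* Take $1\le\theta\le\theta_*$, and put
$$\rho=\theta\sqrt{J/I},\qquad X=\sqrt\rho\,\Gamma V^\top,$$
where $\Gamma\in\mathbb R^{I\times r}$ is Gaussian. Then $m^2\le\rho\le J$. We show that every orthogonal projector $P$ of rank at most $s(T+1)$ computed from $T$ slab products satisfies
$$\|P\Gamma\|_F^2\le rI/4\quad\text{and}\quad\|\Gamma\|_F^2\ge0.9\,rI\tag{11}$$
with probability at least $0.9$. Since $\rho I=\theta I^{N/2}$, the choice $\theta=\theta_*$ then proves the theorem.

Put $V_j=O_j^\top V$. By Lemma 5, with probability at least $0.99$ we have $\|V_j\|^2\le2/m$ for all $j$. Fix such a splitting.

*Step 1: what the products reveal.* Write
$$A=GL,\qquad G=[\Gamma,Z],\qquad L=\begin{bmatrix}\sqrt\rho\,V^\top\\\mathrm{Id}\end{bmatrix}.$$
The matrix $G$ is Gaussian. Let $(j_u,Y_u)$ be the $u$-th query. We define three objects from the queries with $u\le t$:

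- $P_t$ is the projector onto the span of the columns of the $Y_u$.
- $\mathcal Y_t$ is the span of the columns of the matrices $O_{j_u}O_{j_u}^\top A^\top Y_u$.
- $R_t$ is the projector onto $L\mathcal Y_t$.

At time $t$, first reveal $P_tG$, which determines $R_t$. Then reveal $GR_t$, which determines the answer to the query. Let $\mathcal F_t$ contain everything revealed up to time $t$, together with the method's own randomness.

Each revelation is a linear measurement of $G$, chosen as a function of the previous ones. By induction, given $\mathcal F_t$, the matrix $G-\mathbb E[G\mid\mathcal F_t]$ is distributed as $(\mathrm{Id}-P_t)G'(\mathrm{Id}-R_t)$ with $G'$ Gaussian. For a fixed matrix $E$, the total variance formula gives
$$
\begin{aligned}
\mathbb E\big\|\mathbb E[GE\mid\mathcal F_t]\big\|_F^2
&=I\|E\|_F^2-\mathbb E\big[(I-\operatorname{rank}P_t)\|(\mathrm{Id}-R_t)E\|_F^2\big]\\
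&\le st\|E\|_F^2+I\,\mathbb E\|R_tE\|_F^2 .
\end{aligned}
$$

Let $P$ be an $\mathcal F_t$-measurable projector of rank at most $s(T+1)$. The conditional fluctuation of $G$ contributes at most $s(T+1)\|E\|_F^2$ to $\mathbb E\|PGE\|_F^2$. Also $\|R_tE\|_F\le\|P_{\mathcal Y_t}L^\top E\|_F$, because $L^\top L\succeq\mathrm{Id}$. With $\delta=3T/\kappa$, we conclude that for $t\le T$,
$$\mathbb E\|PGE\|_F^2\le I\big(\delta\|E\|_F^2+\mathbb E\|P_{\mathcal Y_t}L^\top E\|_F^2\big).\tag{12}$$

Put $b_t=\|P_{\mathcal Y_t}V\|_F^2$ and $\beta_t=\rho\,\mathbb Eb_t/r$. The space $\mathcal Y_t$ is an orthogonal sum of subspaces of the ranges of the $O_j$, so
$$b_t=\sum_j\|P_{\mathcal Y_t}O_jV_j\|_F^2.$$
Apply (12) with $E=\begin{bmatrix}\mathrm{Id}\\0\end{bmatrix}$, and then with $E=\begin{bmatrix}0\\O_jV_j\end{bmatrix}$ for each $j$. Since $\rho\ge1$,
$$\mathbb E\|P\Gamma\|_F^2\le rI(\delta+\beta_t),\qquad\sum_j\mathbb E\|PZO_jV_j\|_F^2\le rI(\delta+\beta_t).\tag{13}$$

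*Step 2: growth of the overlap.* The rows of $AO_j$ are independent centred normal vectors with covariance at least $\mathrm{Id}$. By (F1), all $M_j$ satisfy $M_j\succeq\frac J{4m}\mathrm{Id}$, except on an event of probability $\pi\le2me^{-cJ/m}$. Since $J\ge I^2$ and $I$ is large, $\rho\pi\le\delta/m$.

Query $t+1$ changes only the summand of $\mathcal Y_t$ with index $j=j_{t+1}$. The new summand is $\operatorname{range}(O_jO_j^\top A^\top B)$, where $B$ is an orthonormal basis of a subspace of $\operatorname{range}(P_{t+1})$. Outside the exceptional event, its contribution to $b_{t+1}$ is
$$\big\|(B^\top M_jB)^{-1/2}B^\top AO_jV_j\big\|_F^2\le\frac{4m}J\|P_{t+1}AO_jV_j\|_F^2 .$$
On the exceptional event, the contribution is at most $r$.

Since $AO_jV_j=\sqrt\rho\,\Gamma V_j^\top V_j+ZO_jV_j$,
$$\|P_{t+1}AO_jV_j\|_F^2\le\frac{8\rho}{m^2}\|P_{t+1}\Gamma\|_F^2+2\sum_l\|P_{t+1}ZO_lV_l\|_F^2 .$$
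The projector $P_{t+1}$ is $\mathcal F_t$-measurable. By (13) and $\rho\ge m^2$, the right side has mean at most $10\rho m^{-2}rI(\delta+\beta_t)$. Using $\rho^2I/J=\theta^2$, we obtain
$$\beta_{t+1}\le\beta_t+\frac{40\theta^2}m(\delta+\beta_t)+\rho\pi\le\beta_t+\frac{41\theta^2}m(\delta+\beta_t).$$
As $\beta_0=0$,
$$\delta+\beta_T\le\delta\Big(1+\frac{41\theta^2}m\Big)^T\le\frac1{100}.$$
Now (11) follows from (13), Markov's inequality, and Chebyshev's inequality for $\|\Gamma\|_F^2$. ∎

The next lemma covers any number of products with $AA^\top$.

**Lemma 6.** *Suppose that the conditional law of $Q_1Q_1^\top$ given $A$ depends only on $AA^\top$. Then, for some $\mathcal X$ with TT ranks at most $r$, the squared error is at least $crI^{N/2}$ with probability at least $1/2$.*

*Proof.* Let $\Gamma\in\mathbb R^{I\times r}$ and $\Xi\in\mathbb R^{J\times r}$ be independent and Gaussian. Put
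$$\theta=\tfrac1{20},\qquad\rho=\theta\sqrt{J/I},\qquad R=(\Xi^\top\Xi/J)^{1/2},\qquad X=\sqrt\rho\,\Gamma RV^\top.$$
Given $(\Gamma,\Xi)$, the matrix $AA^\top$ has the same law as $A'A'^\top$, where $A'=\sqrt{\rho/J}\,\Gamma\Xi^\top+Z$. We may therefore compute $Q_1$ from $A'$.

Given $\Gamma$, the columns of $A'$ are independent with law $N(0,\mathrm{Id}+\frac\rho J\Gamma\Gamma^\top)$. Let $\mathbb P$ be the joint law of $(\Gamma,A',Q_1)$, and let $\mathbb P_0$ be the same law with $\rho=0$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le\frac{\rho^2}{4J}\mathbb E\|\Gamma\Gamma^\top\|_F^2=\frac{\rho^2rI(I+r+1)}{4J}\le\frac{\theta^2rI}2 .$$
Under $\mathbb P_0$, the variable $\|Q_1^\top\Gamma\|_F^2$ is chi-squared with $r^2$ degrees of freedom. Applying (F4) to one quarter of it gives
$$\mathbb E\|Q_1^\top\Gamma\|_F^2\le2\theta^2rI+2r^2\le rI/100 .$$
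With probability at least $0.9$, both (11) for $P=Q_1Q_1^\top$ and $R^2\succeq\frac12\mathrm{Id}$ hold. The squared error is then at least $0.3\rho rI=0.3\theta rI^{N/2}$. ∎

**Corollary 1.** *Assume (1). Each of the following bounds holds, for some signal, with probability at least $1/2$.*

*(a) A sweep that computes $Q_1$ from $T\ge1$ adaptive products of $AA^\top$ with blocks of $s$ vectors has squared error $\gtrsim rI^{N/2}\kappa^{1/(2T)}$.*

*(b) Let $m^4\le I$, let $k$ be a positive integer, and suppose $\log\frac\kappa{300km}\ge41k$. A sweep that computes $Q_1$ from $km$ slab products has squared error*
$$\gtrsim rI^{N/2}\Big(\frac1k\log\frac\kappa{300km}\Big)^{1/2}.$$

*(c) TT-rZI has squared error $\gtrsim rI^{N/2}\sqrt{\log\kappa}$.*

*Proof.* For (a), note that $(300T)^{1/T}\le300$. Use Theorem 3 with $m=1$ if $\kappa^{1/T}$ exceeds a large constant, and use Lemma 6 otherwise. For (b), use Theorem 3 and $e^x-1\ge x$.

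For (c), Step 4 of Algorithm 2 makes $m$ slab products, and $\operatorname{range}(Q_1)\subset\mathcal S$. The projector $P_{\mathcal S}$ has rank $2s\le s(m+1)$, so (11) applies to it with $T=m$. For large $C_0$, we have $m^4\le I$ and $\theta_*^2\ge\frac1{41}\log\frac\kappa{300m}\ge\max\{1,c\log\kappa\}$. ∎

The rate in (a) is that of TT-rBKI at depth $T+1$. Adaptivity can therefore save at most a constant number of iterations.

### 5.2 Sharpness for the existing methods

**Theorem 4.** *Under (1), every bound in Theorem 1 is sharp. For each method and each stated depth, there is a signal for which the squared error is at least $c$ times the stated rate, with probability at least $1/2$.*

*Proof.* Put $M=AA^\top$. Given $A$, the matrix $A\Omega$ is distributed as $M^{1/2}G$, where $G\in\mathbb R^{I\times s}$ is Gaussian. Lemma 6 thus applies to all the methods. This settles TT-SVD and every case in which the stated rate is $O(rI^{N/2})$.

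Let $\eta$ be a small absolute constant, chosen before $C_0$. By (5), with probability at least $0.99$ we have $W_1\le C_1I^{N/2}\le\eta J$, for an absolute constant $C_1$.

*TT-rBKI.* Put $d=q-1$ and $\theta=\eta\kappa^{1/(2d)}$. We may assume $\theta\ge1$. For $m=1$ and $T=d$,
$$\theta_*^2\ge\frac{\kappa^{1/d}/300-1}{41}\ge\theta^2 .$$
Use the random signal from the proof of Theorem 3. The space $\mathcal K=\operatorname{range}[G,MG,\dots,M^dG]$ is computed from $d$ products, so (11) holds for $P_{\mathcal K}$. Given $A$, the TT-rBKI space is distributed as $\mathcal S=M^{3/2}\mathcal K$.

By (F1), with probability at least $0.99$,
$$\|X\|^2\le4\theta I^{N/2}\le4\eta I^{(N+1)/2}\le4\eta J .$$
Then (2) gives $\|M/J-\mathrm{Id}\|\le10\eta$. For small $\eta$, every unit vector of $\mathcal S$ is therefore within $0.1$ of $\mathcal K$. Together with (11), this gives
$$\|P_{\mathcal S}\Gamma\|_F\le\|P_{\mathcal K}\Gamma\|_F+0.1\|\Gamma\|_F\le0.7\|\Gamma\|_F .$$
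Thus the squared error is at least $0.4\rho rI=0.4\eta\,rI^{N/2}\kappa^{1/(2q-2)}$, with probability at least $1/2$.

*TT-rSI.* Put $k=2q+1$, $t_*=\kappa^{1/k}-1$ and $\sigma^2=\eta Jt_*$. We may assume $\eta\sigma^2\ge C_1I^{N/2}$, so that $W_1\le\eta\sigma^2$ on the event above. Take $X=\sigma UV^\top$, where $U$ has $r$ orthonormal columns. By (2), $\lambda_1/\lambda_I\le1+6\eta t_*$. Convexity of $x^k$ gives
$$(\lambda_1/\lambda_I)^k\le\big((1-6\eta)+6\eta\kappa^{1/k}\big)^k\le1+6\eta\kappa .$$

Let $\Pi$ project onto the $r$ leading eigenvectors of $M$. With probability at least $0.98$, we have $\|\Pi G\|_F^2\le100rs$ and $G^\top G\succeq\frac I2\mathrm{Id}$. For $\mathcal S=\operatorname{range}(M^{k/2}G)$, it follows that
$$\|\Pi P_{\mathcal S}\|_F^2\le\frac{\lambda_1^k\cdot100rs}{\lambda_I^k\cdot I/2}\le200r(\kappa^{-1}+6\eta).$$
By (3), $\|(\mathrm{Id}-\Pi)X\|_F^2\le4\eta r\sigma^2$. For small $\eta$ and large $C_0$, we obtain
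$$\|P_{\mathcal S}X\|_F\le\sigma\|P_{\mathcal S}\Pi\|_F+\|(\mathrm{Id}-\Pi)X\|_F\le\tfrac12\sigma\sqrt r .$$
The squared error is therefore at least $\frac34r\sigma^2=\frac34\eta\,rI^{N-1}t_*$. ∎

**Remark 2.** The lower bound for TT-rSI does not use oversampling. Under the literal reading in Remark 1, the TT-rBKI pseudocode is TT-rSI with $q=1$ and $p=0$. Its worst-case squared error is then $\gtrsim rI^{N-1}(I/r)^{1/3}$ at every depth. The choice of truncation is thus essential to the advantage of the Krylov space.

## 6 Conclusion

We determined the worst-case denoising error of TT-SVD, TT-rSVD, TT-rSI and TT-rBKI under Gaussian white noise, with constants independent of the tensor order. The rates account for the advantage of block Krylov iteration reported in [3], and they show that this advantage grows exponentially with the order. Block Krylov iteration is optimal among methods that multiply by the full Gram matrix of the first unfolding. The proposed zigzag iteration replaces its fixed-depth loss $\kappa^{1/(2q-2)}$ by $\sqrt{\log\kappa}$, at essentially the cost of one power step.

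The results are theoretical. The constants have not been optimized, and TT-rZI has not been tested numerically. The lower bounds concern the stated ways of accessing the data and do not apply to arbitrary estimators. For budgets of $k$ power steps with $1\ll k\ll\log\kappa$, it remains open whether the factor $\sqrt{(\log\kappa)/k}$ suggested by Corollary 1(b) can be attained.
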